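\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}

\def\ve{\varepsilon}
\def\vt{\vartheta}
\def\PP{{\sf P}}
\def\QQ{{\sf Q}}
\def\PD{{\sf PD}}
\def\NN{{\sf N}}

\title{Detecting a common population behind multiple sample partitions from the Poisson--Dirichlet distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $s$ unlabelled partitions of $n$ elements are observed, and that they come either from $s$ independent Poisson--Dirichlet populations with parameter $\theta$ or from a single one.
In both cases each partition follows the Ewens sampling formula.
We determine, for arbitrary sequences of $(n,s,\theta)$, when the two cases can be separated with vanishing error probabilities.
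If $\theta$ is known, this is possible exactly when $1/(s\log n)\ll\theta\ll ns^{1/2}$.
If $\theta$ is unknown, it is possible exactly when $n\geq3$ and $1/\log(ns)\ll\theta\ll ns^{1/3}$.
We also find the limiting total variation distance on the whole boundary of the first region, and the limiting minimax power on the upper boundary of the second as $s\to\infty$.
When $ns^{1/3}\ll\theta\ll ns^{1/2}$, wrongly assuming independence drives the coverage of the usual confidence intervals to zero, and yet no test can detect the mistake.
\\

\noindent MSC-2020. primary: 62F05. secondary: 60C05, 62D05, 92D10.\\
key words and phrases: Contiguity; Detection boundary; Ewens sampling formula; Homozygosity; Random distribution.
\end{abstract}

\section{Introduction}
Imagine that $s$ observers each report one toss of a coin whose bias is random, with a continuous distribution of mean $\mu$.
We wish to know whether they used $s$ independently chosen coins or shared one.
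If $\mu$ is known, the proportion of heads settles the question as $s\to\infty$, because it approaches $\mu$ only in the first case.
If $\mu$ is unknown, no number of reports helps, because a shared coin of bias $x$ imitates independent coins of mean bias $x$.

In this paper the coin is replaced by a population whose frequency follows the Poisson--Dirichlet distribution with parameter $\theta$ \citep{K}, and the toss by a sample partition of $n$ elements.
\cite{TM} showed that $s$ partitions from independent populations may carry either more or less Fisher information than one partition of $ns$ elements.
They concluded that an analyst has to decide whether the data share one directing measure.
We ask whether the partitions themselves can make this decision.

Write $a\ll b$ for $a/b\to0$.
We prove that the decision can be made with vanishing error probabilities if and only if
\begin{align}
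&\frac{1}{s\log n}\ll\theta\ll ns^{1/2} &&\text{when $\theta$ is known (Theorem \ref{thK}),}\label{condK}\\
&\frac{1}{\log(ns)}\ll\theta\ll ns^{1/3}\ \text{ and eventually } n\geq3 &&\text{when $\theta$ is unknown (Theorem \ref{thU}).}\label{condU}
\end{align}
No relation among $n$, $s$ and $\theta$ is assumed.
Exact limits on the boundaries are given in Theorems \ref{thKb} and \ref{thUb}.

The two exponents have a simple origin.
For $n\ll\theta$, a population leaves a trace of order $(n/\theta)^k$ in the coincidences among $k$ sampled elements.
The trace in pairs is the largest, but it can be imitated by changing $\theta$, so an analyst who does not know $\theta$ has to use triples.
Between the two thresholds the dependence invalidates the usual inference and cannot be detected (Corollary \ref{corCI}).

\section{Sampling from one or many populations}

\subsection{Sampling procedures}
Let $n,s\geq2$.
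Given a frequency $p=(p_1\geq p_2\geq\cdots)$ with sum one, draw $n$ elements with replacement and record only the sizes $n_1,n_2,\ldots$ of the components formed by equal labels.
The law of this partition is denoted by $m_p$.
When $p$ follows the Poisson--Dirichlet distribution $\PD(\theta)$, the mixture $e_\theta=E[m_p]$ is the Ewens sampling formula \citep{E}.
A partition with one component is called trivial.

We compare two laws for the partitions $\Pi_1,\ldots,\Pi_s$.
The numbering continues that of \cite{TM}, whose Sample (ii) is a single partition of $ns$ elements.

\begin{itemize}
\item \textbf{Sample (i)}\\
Each partition has its own population, and the populations are independent.
The law is $\PP_\theta=e_\theta^{\otimes s}$.
\item \textbf{Sample (iii)}\\
All partitions come from one population, and labels are not matched across partitions.
The law is $\QQ_\theta=E[m_p^{\otimes s}]$.
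\end{itemize}

The Fisher information of Sample (i) is $\mathcal I_1=s\ell_n(\theta)/\theta$, where $\ell_n(\theta)=\sum_{j=1}^{n-1}j/(\theta+j)^2$ \citep{TM}.

Sample (iii) is the unlabelled form of the multi-observer Ewens sampling formula.
\cite{ERLW} studied the difference between the estimates of two observers, \cite{BT} used several observers to assess the homogeneity of tumors, and \cite{SJMT} studied the variability of the number of species in repeated samples.
A detection threshold for large $\theta$ was found by \cite{JKK03} in a different problem, that of detecting selection.
We know of no earlier condition for the separation of $\PP_\theta$ and $\QQ_\theta$.

All limits are taken along a sequence of triples $(n,s,\theta)$, and in proofs we pass to subsequences freely.
We write
\[ \rho=\frac n\theta,\qquad r=\frac{n}{n+\theta}. \]
Rising and falling factorials are $(x)_k$ and $[x]_k$, and $d$ is the total variation distance, with values in $[0,1]$.
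The letter $C$ denotes absolute constants.

\subsection{The homozygosities}\label{secH}
We use three standard constructions; see \cite{F}.
The gamma construction is recalled in the Appendix.
In the sequential construction, element $l+1$ joins a given component of size $j$ with probability $j/(\theta+l)$ and starts a new one with probability $\theta/(\theta+l)$.
The indicators of starting a new component are independent, and $e_\vt/e_\theta$ equals their likelihood ratio.
In the stick-breaking construction, $p$ is the rearrangement of $(1-V,Vp')$, where $V^\theta$ is uniform on $(0,1)$ and $p'\sim\PD(\theta)$ is independent of $V$.

The population homozygosities and, for $k\leq n$, their unbiased estimators are
\[ H_k=\sum_i p_i^k,\qquad \hat H_k=\sum_b\frac{[n_b]_k}{[n]_k}. \]
The sequential construction gives
\[ E[H_k]=\frac{(k-1)!}{(\theta+1)_{k-1}},\qquad
E[H_jH_k]=\frac{(j+k-1)!+\theta(j-1)!(k-1)!}{(\theta+1)_{j+k-1}}. \]
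Hence $E[H_3]=g(E[H_2])$ for every $\theta$, where $g(x)=2x^2/(1+x)$.
Moreover,
\[ f_2=H_2-\frac1{\theta+1},\qquad f_3=H_3-\frac{2}{(\theta+1)(\theta+2)}-\frac{6}{\theta+4}f_2 \]
are centered and uncorrelated, with variances
\[ v_2=\frac{2\theta}{(\theta+1)^2(\theta+2)(\theta+3)},\quad
v_3=\frac{12\theta^2}{(\theta+1)(\theta+2)^2(\theta+3)(\theta+4)^2(\theta+5)}. \]
Define
\[ \phi_k=\frac{f_k}{\sqrt{v_k}},\qquad \eta=\frac1{H_2}-1,\qquad \hat\eta=\frac1{\hat H_2}-1,\qquad \zeta=\frac{H_3-g(H_2)}{\sqrt{v_3}}. \]
Thus $\eta$ is the Ewens parameter fitted to pairs drawn from $p$, and $\zeta$ measures the error of this fit on triples.
Stick-breaking yields $H_k=(1-V)^k+V^kH_k'$, and therefore
\begin{equation}\label{offcurve}
(1+H_2)\{H_3-g(H_2)\}=(1-3H_2')V^2+O(V^3).
\end{equation}
Three regimes will be distinguished repeatedly.

(A) $\theta\to\infty$.
By Proposition \ref{A1} in the Appendix,
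\[ \phi_2\Rightarrow\NN(0,1),\qquad (\eta-\theta)/\sqrt\theta\Rightarrow\NN(0,2),\qquad \zeta\Rightarrow\NN(0,5/3). \]

(B) $\theta\to\theta_0\in(0,\infty)$.
The law of $(H_2,H_3)$ converges to its law at $\theta_0$.
Given $p'$, $H_2$ is a nonconstant polynomial in $V$, so $H_2$ has no atom.
Then \eqref{offcurve} is almost surely a nonzero polynomial in $V$, so $H_3\neq g(H_2)$ almost surely.

(C) $\theta\to0$.
In probability, $V\to0$ and $H_2'\to1$.
Since $\log V$ has a density bounded by $\theta$,
\begin{equation}\label{spread}
|\log(tV)|\to\infty\quad\text{in probability, for every positive sequence $t$.}
\end{equation}
Given $p$, a partition is nontrivial with probability at most $nV$.
Also $1-H_2\sim2V$, and the $U$-statistic $\hat H_2$ has conditional variance at most $2(1-H_2)/n$.
Hence, with probability tending to one,
\begin{equation}\label{dich}
\text{the partition is trivial if $nV\leq1$, and}\quad \hat\eta=2V(1+o_P(1))\ \text{ if $nV>1$.}
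\end{equation}

\section{The likelihood ratio of the two samples}
In this section $m_p$ is expanded first around $e_\theta$ and then around $e_\eta$.
The norm of $L^2(e_\theta)$ is denoted by $\|\cdot\|$.

\subsection{Expansion around the true parameter}
Let $\mathcal V_k\subset L^2(\PD(\theta))$ be spanned by the constants and the products $H_{j_1}\cdots H_{j_l}$ with $j_1,\ldots,j_l\geq2$ and $j_1+\cdots+j_l\leq k$.
Let $\{\phi_{kj}\}_j$ be an orthonormal basis of $\mathcal W_k=\mathcal V_k\ominus\mathcal V_{k-1}$.
For $k=2,3$ we take the single function $\phi_k$.
Put
\[ \lambda_k=\frac{[n]_k}{(\theta+n)_k}\leq r^k\leq\rho^k, \]
and let $\hat f_k$ be $f_k$ with each $H_j$ replaced by $\hat H_j$.

The following expansion is essentially known.
See \cite{GS} for the canonical correlations of Dirichlet sampling, and \cite{Et} and \cite{P} for the spaces $\mathcal W_k$ and triangular operators on them.
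We include a proof of the form we need.

\begin{prop}\label{expan}
There are centered orthonormal functions $\psi_{kj}\in L^2(e_\theta)$ such that, for every $p$,
\begin{equation}\label{exp}
\frac{m_p}{e_\theta}=1+\sum_{k=2}^n\sqrt{\lambda_k}\sum_j\phi_{kj}(p)\psi_{kj}.
\end{equation}
For $k=2,3$ with $k\leq n$, the function paired with $\phi_k$ is $\psi_k=\sqrt{\lambda_k/v_k}\,\hat f_k$.
Moreover,
\begin{equation}\label{euler}
E\left[\|m_p/e_\theta\|^2\right]\leq\prod_{k=2}^\infty\frac1{1-r^k}.
\end{equation}
\end{prop}

\begin{proof}
Let $A\phi=E[\phi(p)\,|\,\Pi_1]$, whose adjoint is $A^*\psi=E[\psi(\Pi_1)\,|\,p]$.
For positive integers $\nu=(\nu_1,\ldots,\nu_l)$ with sum $|\nu|=k$, let $q_\nu=\sum\prod_a p_{i_a}^{\nu_a}$, summed over distinct $i_1,\ldots,i_l$.
By inclusion--exclusion, the $q_\nu$ with $|\nu|\leq k$ span $\mathcal V_k$.
Since $Aq_\nu$ is the probability that $k$ further elements form a specified set partition among themselves,
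\begin{equation}\label{post}
Aq_\nu=\frac1{(\theta+n)_k}\sum_{S\subset\{1,\ldots,l\}}\Big\{\prod_{a\notin S}\theta(\nu_a-1)!\Big\}\sum_{b}\prod_{a\in S}(n_{b(a)})_{\nu_a},
\end{equation}
where $b$ runs over the injections from $S$ to the components of $\Pi_1$.
Now $(x)_j-[x]_j$ is a linear combination of $[x]_1,\ldots,[x]_{j-1}$, and
\[ E\Big[\sum_b\prod_a[n_{b(a)}]_{\nu_a}\,\Big|\,p\Big]=[n]_{|\nu|}\,q_\nu. \]
Therefore $A^*Aq_\nu-\lambda_kq_\nu\in\mathcal V_{k-1}$.
Being self-adjoint, $A^*A$ equals $\lambda_k$ on $\mathcal W_k$.
It follows that the functions $\psi_{kj}=\lambda_k^{-1/2}A\phi_{kj}$, $2\leq k\leq n$, are centered and orthonormal.

For each partition $\pi$, the function $p\mapsto m_p(\pi)/e_\theta(\pi)$ lies in $\mathcal V_n$.
By Bayes' formula its inner product with $\phi$ is $A\phi(\pi)$.
This proves \eqref{exp} almost surely.
It then holds for every $p$, because both sides are $\ell^1$-continuous and, by stick-breaking, $\PD(\theta)$ has full support.

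For $k=2,3$, \eqref{post} shows that $Af_k$ is an affine function of $\hat H_2,\ldots,\hat H_k$.
Applying $A^*$ identifies it as $\lambda_k\hat f_k$.
Finally, $\dim\mathcal W_k$ is at most the number of partitions of $k$ into parts of size at least two, which gives \eqref{euler}.
\end{proof}

When a quantity is computed with a parameter $\vt$ other than $\theta$, we write $\lambda_k(\vt)$, $\psi_k^\vt$, and so on.
Let $\bar H_k$ and $\bar f_k^\vt$ be the averages of $\hat H_k$ and $\hat f_k^\vt$ over the $s$ partitions, and put
\[ Z_k(\vt)=\frac1{\sqrt s}\sum_{i=1}^s\psi_k^\vt(\Pi_i)=\sqrt{\frac{s\lambda_k(\vt)}{v_k(\vt)}}\,\bar f_k^\vt\qquad(k=2,3). \]
Under $\PP_\vt$, $Z_k(\vt)$ has mean zero and variance one.
For Sample (iii), conditioning on $p$ gives
\begin{equation}\label{mse}
E\left[(\bar f_k-f_k)^2\right]=\frac{v_k(1-\lambda_k)}{s\lambda_k},
\end{equation}
which is also valid for $s=1$.

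\begin{lem}\label{four}
If $k\in\{2,3\}$ and $k\leq n\leq\theta$, then $E[\psi_k^4]\leq C\rho^{1-k}$ under $e_\theta$.
Consequently, if $\rho\to0$ and $s\lambda_k\to c\in(0,\infty)$, then under $\PP_\theta$
\[ Z_k(\theta)\Rightarrow\NN(0,1),\qquad \frac1s\sum_i\psi_k(\Pi_i)^2=1+o_P(1),\qquad \max_i|\psi_k(\Pi_i)|=o_P(\sqrt s). \]
\end{lem}

\begin{proof}
The conditional means of $f_k$ given the set partition of the first $l$ elements form a martingale.
It starts at $0$ and ends, at $l=n$, at $\sqrt{\lambda_kv_k}\,\psi_k$.
Let $J$ be the size of the component joined by element $l+1$, with $J=0$ for a new one.
By \eqref{post}, the increment at this step is the conditionally centered version of
\[ \frac{2J}{(\theta+l+1)_2}\quad(k=2),\qquad \frac{3[J]_2-12J(l-1)/(\theta+4)}{(\theta+l+1)_3}\quad(k=3). \]
Since $E[[J]_j]=[l]_jE[H_{j+1}]\leq j!\rho^j$, we have $E[J^4]\leq C\rho$ and $E[[J]_2^4]\leq C\rho^2$.
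Each increment therefore has fourth moment at most $C\rho^{k-1}\theta^{-4k}$.
By the inequalities of Burkholder and Minkowski,
\[ (\lambda_kv_k)^2E[\psi_k^4]\leq Cn^2\rho^{k-1}\theta^{-4k}. \]
The bound follows because $\lambda_kv_k\asymp\rho^k\theta^{1-2k}$.
In the second assertion $s\asymp\rho^{-k}$, so $E[\psi_k^4]=o(s)$.
Lyapunov's theorem and Markov's inequality then give the three limits.
\end{proof}

\begin{prop}\label{lan2}
Suppose that $\rho\to0$ and $s\lambda_2\to c\in(0,\infty)$.
Let $p\sim\PD(\theta)$ be independent of $(\Pi_i)\sim\PP_\theta$.
Then
\[ \prod_{i=1}^s\frac{m_p}{e_\theta}(\Pi_i)=\exp\Big(\sqrt c\,\phi_2Z_2(\theta)-\frac c2\phi_2^2\Big)+o_P(1), \]
and the left-hand side is uniformly integrable.
\end{prop}

\begin{proof}
Put $Y_i=(m_p/e_\theta)(\Pi_i)-1$.
The terms of \eqref{exp} with $k\geq3$ are centered given $p$, and their sum has mean square $O(\rho^3)=o(1/s)$.
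By Lemma \ref{four},
\[ \sum_iY_i=\sqrt c\,\phi_2Z_2(\theta)+o_P(1),\qquad\sum_iY_i^2=c\phi_2^2+o_P(1),\qquad\max_i|Y_i|=o_P(1). \]
Expanding $\log(1+Y_i)$ gives the formula.
The product is nonnegative, has mean one, and converges in distribution to a variable with mean one.
Hence it is uniformly integrable.
\end{proof}

\subsection{Expansion around the fitted parameter}
If $n=2$, then $m_p=e_\eta$.
For larger $n$, the difference is governed by $\zeta$.

\begin{prop}\label{lan3}
Suppose that $n\geq3$, $\rho\to0$ and $s\lambda_3\to c\in[0,\infty)$.
Let $p\sim\PD(\theta)$ and, given $p$, let $(\Pi_i)\sim\PP_\eta$.
Then
\[ \Lambda:=\prod_{i=1}^s\frac{m_p}{e_\eta}(\Pi_i)=\Lambda_0+o_P(1),\qquad \Lambda_0=\exp\Big(\sqrt c\,\zeta Z_3(\eta)-\frac c2\zeta^2\Big), \]
and $\Lambda$ is uniformly integrable.
\end{prop}

\begin{proof}
Note that $\theta\to\infty$ and $s=O(\rho^{-3})$.

First, we expand $m_p-e_\eta$.
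Integrating \eqref{exp} against $\PD(\eta)$ shows that $e_\eta/e_\theta$ has the same expansion, with $\phi_{kj}(p)$ replaced by the mean $c_{kj}$ of $\phi_{kj}$ under $\PD(\eta)$.
These coefficients do not depend on the sample size, so we may bound them by using the size $N=\lceil\theta\rceil$.
Computing the squared norm of the likelihood ratio for that size in two ways gives
\[ 1+\sum_{k=2}^N\frac{[N]_k}{(\theta+N)_k}\sum_jc_{kj}^2=\prod_{l=1}^{N-1}\left\{1+\frac{l(\eta-\theta)^2}{\theta(\eta+l)^2}\right\}\leq\exp\left\{\frac{(\eta-\theta)^2}{4\eta}\right\}. \]
The right-hand side is $O_P(1)$ by (A), and $[N]_k/(\theta+N)_k\geq5^{-k}$ for $k\leq n\leq\theta/2$.
Thus $\sum_{k=4}^n\lambda_k\sum_jc_{kj}^2=O_P(\rho^4)$.
The corresponding sum with $\phi_{kj}(p)^2$ has mean $O(\rho^4)$.
In the difference of the two expansions, the terms with $k=2$ cancel by the definition of $\eta$.
Hence
\begin{equation}\label{diff}
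D:=\frac{m_p-e_\eta}{e_\theta}=\sqrt{\lambda_3}\,\zeta\psi_3+R,\qquad\|R\|^2=O_P(\rho^4).
\end{equation}
It now suffices to treat a deterministic sequence of frequencies $p$ along which $(\eta-\theta)/\sqrt\theta$, $\zeta$ and $\|R\|^2/\rho^4$ are bounded.
Then $f_3^\eta=f_3+O(\theta^{-3/2})f_2+O(\theta^{-5/2})$ with nonrandom coefficients, which implies $\|\psi_3^\eta-\psi_3\|\to0$.

Next, we change the reference law from $e_\theta$ to $e_\eta$.
Under either law, $\log(e_\eta/e_\theta)$ is a sum of $n-1$ independent terms bounded by $|\log(\eta/\theta)|=O(\theta^{-1/2})=O(\rho^{1/2})$.
Each term takes two values, one of them with probability $O(\rho)$, so the sum has variance $O(\rho^2)$.
Up to sign its mean is a Kullback--Leibler divergence, which is $O(\rho^2)$ by the product formula above with $n$ in place of $N$.
Let
\[ \mathcal G=\{|\log(e_\eta/e_\theta)|\leq\rho^{1/4}\}. \]
By Bernstein's inequality, $e_\theta(\mathcal G^c)$ and $e_\eta(\mathcal G^c)$ tend to zero faster than every power of $\rho$.

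Put $Y=(m_p/e_\eta-1)1_{\mathcal G}=D(e_\theta/e_\eta)1_{\mathcal G}$.
With probability tending to one, $\Lambda=\prod_i\{1+Y(\Pi_i)\}$.
Since $D$ is centered under $e_\theta$, the mean of $Y$ under $e_\eta$ is at most $\|D\|e_\theta(\mathcal G^c)^{1/2}=o(1/s)$ in absolute value.
Furthermore, under $e_\eta$,
\[ E\left[(Y-\sqrt{\lambda_3}\,\zeta\psi_3^\eta)^2\right]=o(1/s). \]
On $\mathcal G$ this follows from \eqref{diff}, because $e_\theta/e_\eta\to1$ uniformly there.
On $\mathcal G^c$ it follows from Lemma \ref{four} at $\eta$ and the Cauchy--Schwarz inequality.

If $c>0$, we finish as in Proposition \ref{lan2}, using Lemma \ref{four} at $\eta$.
That lemma also shows that $Z_3(\eta)$ is asymptotically standard normal and independent of $\zeta$.
If $c=0$, both $\sum_iY(\Pi_i)$ and $\sum_iY(\Pi_i)^2$ tend to zero in probability, so $\Lambda\to1$.
In either case $\Lambda$ and its limit have mean one, which gives uniform integrability.
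\end{proof}

\section{Distinguishing the two samples}
Subsection \ref{secN} gives bounds valid for all parameters.
Subsections \ref{secK} and \ref{secU} give the asymptotic results summarized in Table \ref{tab}.

\begin{table}[t]
\centering
\caption{Whether Samples (i) and (iii) can be separated ($n\geq3$)}
\begin{tabular}{lcc}
\hline
asymptotic setting & $\theta$ known & $\theta$ unknown\\ \hline
$\theta\lesssim1/(s\log n)$ & no & no\\
$1/(s\log n)\ll\theta\lesssim1/\log(ns)$ & yes & no\\
$1/\log(ns)\ll\theta\ll ns^{1/3}$ & yes & yes\\
$ns^{1/3}\lesssim\theta\ll ns^{1/2}$ & yes & no\\
$ns^{1/2}\lesssim\theta$ & no & no\\ \hline
\end{tabular}
\label{tab}
\end{table}

\subsection{Non-asymptotic results}\label{secN}
Let $\mathcal T$ be the event that all $s$ partitions are trivial.
For Sample (iii) it occurs whenever all $ns$ labels agree, so
\begin{equation}\label{triv}
\PP_\theta(\mathcal T)=\prod_{j=1}^{n-1}\Big(1+\frac\theta j\Big)^{-s},\qquad \QQ_\theta(\mathcal T)\geq\exp\{-\theta(1+\log(ns))\}.
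\end{equation}

\begin{thm}\label{thN}
For all $n,s\geq2$ and $\theta>0$,
\[ d(\PP_\theta,\QQ_\theta)\leq1-\exp\Big(-s\theta\sum_{j=1}^{n-1}\frac1j\Big),\qquad d(\PP_\theta,\QQ_\theta)^2\leq1-\exp\Big(-\frac{sn^2}{\theta^2}\Big). \]
\end{thm}

\begin{proof}
Jensen's inequality gives $\QQ_\theta(\mathcal T)=E[H_n^s]\geq\PP_\theta(\mathcal T)$.
Hence $d\leq1-\PP_\theta(\mathcal T)$, which implies the first bound.
By convexity of the Kullback--Leibler divergence, Jensen's inequality and \eqref{euler},
\[ {\rm KL}(\QQ_\theta\|\PP_\theta)\leq sE[{\rm KL}(m_p\|e_\theta)]\leq s\log E[\|m_p/e_\theta\|^2]\leq s\sum_{k\geq2}\frac{r^k}{1-r}=\frac{sn^2}{\theta^2}. \]
The second bound follows from the Bretagnolle--Huber inequality $d^2\leq1-\exp(-{\rm KL})$ \citep[Chapter 2]{T}.
\end{proof}

\subsection{Asymptotic results for known $\theta$}\label{secK}
We begin with a setting in which two partitions suffice.
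Let $\Delta=|\log\hat\eta(\Pi_1)-\log\hat\eta(\Pi_2)|$, with $\Delta=\infty$ if either logarithm is infinite.

\begin{lem}\label{two}
If $\theta\log n\to\infty$ and $n/\theta\to\infty$, there is a sequence $t>0$ such that
\[ \QQ_\theta(\Delta\leq t)\to1,\qquad\sup_{\theta/2\leq\vt\leq2\theta}\PP_\vt(\Delta\leq t)\to0. \]
\end{lem}

\begin{proof}
For one partition and its population,
\begin{equation}\label{close}
\sqrt{1+\theta}\,(\log\hat\eta-\log\eta)=o_P(1).
\end{equation}
In regimes (A) and (B), this holds because $\lambda_2\to1$, so that $\hat H_2-H_2=o_P(\sqrt{v_2})$ by \eqref{mse}.
In regime (C) it follows from \eqref{dich}, since $nV\leq1$ has probability $n^{-\theta}\to0$.
Thus the first limit holds for some $t=o((1+\theta)^{-1/2})$.

Any sequence $\vt\in[\theta/2,2\theta]$ satisfies the same hypothesis.
By \eqref{close}, under $\PP_\vt$,
\[ \sqrt{1+\vt}\,\Delta=\sqrt{1+\vt}\,|\log\eta_1-\log\eta_2|+o_P(1), \]
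where $\eta_1$ and $\eta_2$ belong to independent populations.
This has an atomless limit in (A) and (B), and diverges in (C) by \eqref{spread}.
The second limit follows.
\end{proof}

\begin{thm}\label{thK}
We have $d(\PP_\theta,\QQ_\theta)\to1$ if and only if \eqref{condK} holds.
\end{thm}

\begin{proof}
Necessity follows from Theorem \ref{thN}.
Assume \eqref{condK}.
Lemma \ref{two} covers the case of bounded $s$, and the case where $\theta\to0$ and $\theta\log n\to\infty$.
Two cases remain.

Suppose that $s\to\infty$ in regime (A) or (B).
Then $s\lambda_2\asymp s\min(1,\rho^2)\to\infty$.
Under $\PP_\theta$ we have $Z_2(\theta)=O_P(1)$.
Under $\QQ_\theta$, \eqref{mse} gives $Z_2(\theta)=\sqrt{s\lambda_2}\,\phi_2+O_P(1)$, which diverges in absolute value because the limit of $\phi_2$ has no atom.

Suppose that $\theta\to0$ and $\theta\log n$ is bounded.
Let $w$ be the $e_\theta$-probability of a nontrivial partition, and let $S$ be the number of nontrivial partitions observed.
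Then $\limsup w<1$ and $sw\asymp s\theta\log n\to\infty$, so $S/(sw)\to1$ under $\PP_\theta$.
For Sample (iii), $S$ is binomial given $p$, with success probability
\[ 1-H_n=(1+o_P(1))\{1-(1-V)^n\}. \]
By \eqref{spread}, for every $M$ we have $nV<w/M$ or $nV>Mw$ with probability tending to one.
In the first event $1-H_n\leq w/M$.
In the second, $1-(1-V)^n\geq1-e^{-Mw}\geq(1+\ve)w$ for a fixed $\ve>0$ and all large $M$.
Hence $\QQ_\theta(1/2\leq S/(sw)\leq1+\ve/2)\to0$, which completes the proof.
\end{proof}

Next, we determine the limits on the boundary of \eqref{condK}.
Part (2) matches a second moment with that of a Gaussian limit, an idea taken from small subgraph conditioning \citep{J}.
Below, $I$ is the identity matrix and $\mathbf 1$ is the vector of $s$ ones.

\begin{thm}\label{thKb}
(1) If $s\to\infty$ and $sn(n-1)/\theta^2\to c\in(0,\infty)$, then
\[ d(\PP_\theta,\QQ_\theta)\to d\big(\NN(0,1),\NN(0,1+c)\big). \]
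(2) If $s$ is fixed, $\theta\to\infty$ and $r\to r_0\in(0,1)$, then
\[ d(\PP_\theta,\QQ_\theta)\to d\Big(\bigotimes_{k\geq2}\NN_s(0,I),\ \bigotimes_{k\geq2}\NN_s\big(0,(1-r_0^k)I+r_0^k\mathbf 1\mathbf 1^\top\big)\Big). \]
(3) If $\theta\to0$ and $s\theta\sum_{j=1}^{n-1}1/j\to c\in(0,\infty)$, then $d(\PP_\theta,\QQ_\theta)\to1-e^{-c}$.
\end{thm}

\begin{proof}
In (1) and (2), let $p\sim\PD(\theta)$ be independent of $(\Pi_i)\sim\PP_\theta$, and put $L_i=(m_p/e_\theta)(\Pi_i)$.
Then
\begin{equation}\label{tv}
2d(\PP_\theta,\QQ_\theta)=E\Big|E\Big[\prod_iL_i\,\Big|\,\Pi_1,\ldots,\Pi_s\Big]-1\Big|.
\end{equation}
Suppose that $\prod_iL_i$ is replaced in \eqref{tv} by a fixed bounded continuous function of two weakly convergent vectors, one determined by $p$ and one by the partitions.
The inner expectation then converges locally uniformly in the second vector, so the whole expression converges to its analogue for the limiting vectors.
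It is therefore enough to find such approximations in $L^1$.

(1) By Proposition \ref{lan2}, the exponential appearing there, truncated at a large constant, is such an approximation.
In the limit, integrating out the standard normal variable $\phi_2$ gives the density ratio of $\NN(0,1+c)$ to $\NN(0,1)$.

(2) Let $U_k,W_k$ $(k\geq2)$ be independent standard normal variables.
Let $G_K$ be the likelihood ratio of the Gaussian law in which the pairs $(U_k,W_k)$, $k\leq K$, instead have correlations $r_0^{k/2}$.
Then $E[G_K^2]=\prod_{k=2}^K(1-r_0^k)^{-1}$.
Thus the martingale $G_K$ has an $L^2$ limit $G$, and $\limsup E[L_1^2]\leq E[G^2]$ by \eqref{euler}.

Given $\ve>0$, choose $K$ and $M$ such that $b=\min(G_K,M)$ satisfies $E[(G-b)^2]<\ve^2$.
Put $b_i=b(u(p),z(\Pi_i))$, with $u$ and $z$ as in Proposition \ref{A2}.
Since $L_1$ is the density of the law under which $\Pi_1$ is drawn from $p$, that proposition gives $E[L_1b_1]\to E[Gb]$ and $E[b_1^2]\to E[b^2]$.
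Hence $\limsup E[(L_1-b_1)^2]<\ve^2$.
Using
\[ \Big(\prod_iL_i-\prod_ib_i\Big)^+\leq\sum_i(L_i-b_i)^+\prod_{j\neq i}L_j,\qquad E[L_j\,|\,p]=1,\qquad\lim E\Big[\prod_ib_i\Big]\leq1, \]
we obtain $\limsup E|\prod_iL_i-\prod_ib_i|\leq2s\ve$.

The same bound holds in the Gaussian model with one sequence $(U_k)$, $s$ independent copies of $(W_k)$, and $G$ in place of $L_i$.
Under the density given there by the product of the $s$ copies of $G$, two copies of $W_k$ have correlation $r_0^k$, and different $k$ are independent.
Letting $\ve\to0$ proves (2).

(3) The upper bound is in Theorem \ref{thN}, and $\PP_\theta(\mathcal T)\to e^{-c}$.
If $s\to\infty$, then $\theta\log(ns)\to0$, so $\QQ_\theta(\mathcal T)\to1$ by \eqref{triv}.
If $s$ is fixed, \eqref{spread} and \eqref{dich} show that $\mathcal T\cup\{\Delta\leq1\}$ has limiting probability $1$ under $\QQ_\theta$ and $e^{-c}$ under $\PP_\theta$.
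\end{proof}

Both extreme cases can be read off from the Fisher information of Sample (i).

\begin{cor}
Let $\kappa=\theta^2\mathcal I_1/(1+\theta)$.
Then $d(\PP_\theta,\QQ_\theta)\to1$ if and only if $\kappa\to\infty$, and $d(\PP_\theta,\QQ_\theta)\to0$ if and only if $\kappa\to0$.
\end{cor}

\begin{proof}
We have $\kappa\asymp s\theta\log n$ for $\theta\leq1$ and $\kappa\asymp s\log(1+\rho^2)$ for $\theta\geq1$.
Since $\log(1+s\rho^2)\leq s\log(1+\rho^2)\leq s\rho^2$, the quantity $\kappa$ tends to $0$ or to $\infty$ exactly when $\min(s\theta\log n,s\rho^2)$ does.
By Theorems \ref{thN} and \ref{thK}, it remains to exclude $d\to0$ when this minimum has a finite positive limit.
In regimes (A) and (C), Theorem \ref{thKb} does so.
In regime (B), $n$ and $s$ are bounded, and the limiting laws differ because $\hat H_2(\Pi_1)$ and $\hat H_2(\Pi_2)$ have covariance $v_2(\theta_0)>0$ under $\QQ_{\theta_0}$.
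\end{proof}

\subsection{Asymptotic results for unknown $\theta$}\label{secU}
A possibly randomized test is now said to have level $\alpha$ if it rejects with probability at most $\alpha$ under $\PP_\vt$ for every $\vt>0$.
Our tests reject when every value of $\vt$ is contradicted by the data.
Like the test of \cite{W}, they rest on homozygosities, here mainly on the discrepancy $\bar H_3-g(\bar H_2)$.
Since $0\leq g'(x)\leq4x$ on $[0,1]$, we have for every $\vt$
\begin{equation}\label{prof}
|\bar H_3-g(\bar H_2)-\bar f_3^\vt|\leq10\max\Big(\bar H_2,\frac1{1+\vt}\Big)|\bar f_2^\vt|.
\end{equation}

\begin{lem}\label{profile}
Suppose that $n\geq3$, $\theta\to\infty$, $s\lambda_2\to\infty$ and $0<a=o(\sqrt{s\lambda_2})$.
Put $Z_*=\sqrt{s\lambda_3/v_3}\,\{\bar H_3-g(\bar H_2)\}$.
For Sample (iii), $Z_*=\sqrt{s\lambda_3}\,\zeta+O_P(1)$.
Moreover, uniformly over all $\vt$ with $|Z_2(\vt)|\leq a$,
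\[ \vt/\theta=1+o_P(1),\qquad Z_3(\vt)=(1+o_P(1))Z_*+O_P\big(a\sqrt{\lambda_3/\lambda_2}\big). \]
\end{lem}

\begin{proof}
By \eqref{mse}, both $(1+\theta)H_2$ and $(1+\theta)\bar H_2$ tend to one in probability.
Hence
\[ \bar H_3-g(\bar H_2)=H_3-g(H_2)+(\bar f_3-f_3)+O_P(\theta^{-1})(\bar f_2-f_2). \]
The first assertion follows from \eqref{mse}, $v_2\asymp\theta^2v_3$ and $\lambda_3\leq\lambda_2$.

Put $x=(1+\vt)\bar H_2$.
Since $(1+\vt)^2v_2(\vt)\leq1$ and $\lambda_2(\vt)\geq\lambda_2\min\{1,(1+\theta)/(1+\vt)\}^2$,
\[ Z_2(\vt)^2\geq(1+o_P(1))\,s\lambda_2\left\{\frac{x-1}{\max(1,x)}\right\}^2 \]
uniformly in $\vt>0$.
Thus $|Z_2(\vt)|\leq a$ forces $x\to1$, that is, $\vt/\theta\to1$.
The last assertion now follows from \eqref{prof}.
\end{proof}

\begin{thm}\label{thU}
(1) For each $\alpha\in(0,1)$ there is a test of level $\alpha$, depending only on $(n,s,\alpha)$, whose power under $\QQ_\theta$ tends to one along every sequence satisfying \eqref{condU}.\\
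(2) If \eqref{condU} fails, no sequence of tests has level tending to zero and power under $\QQ_\theta$ tending to one.\\
(3) If $\theta\gg ns^{1/3}$, then $d(\QQ_\theta,E[\PP_\eta])\to0$, where the expectation is over $p\sim\PD(\theta)$.
In particular, every test of level $\alpha$ has power at most $\alpha+o(1)$.
\end{thm}

\begin{proof}
(1) Let $X_1$ be the number of components of $\Pi_1$.
Its mean under $\PP_\vt$ is the increasing function $\mu(\vt)=\sum_{j=0}^{n-1}\vt/(\vt+j)$, and its variance is at most $\mu(\vt)$.
Let $F_\vt$ be the distribution function of $\Delta$ under $\PP_\vt$.
Reject when, for every $\vt>0$, at least one of the inequalities
\begin{equation}\label{test}
Z_2(\vt)^2+Z_3(\vt)^2>\frac6\alpha,\qquad\{X_1-\mu(\vt)\}^2>\frac{3\mu(\vt)}\alpha,\qquad F_\vt(\Delta)\leq\frac\alpha3
\end{equation}
holds.
Each has $\PP_\vt$-probability at most $\alpha/3$, so the test has level $\alpha$.
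Under \eqref{condU}, every subsequence has a further subsequence in one of the following three cases.

Suppose that $\theta\log n\to\infty$ and $n/\theta\to\infty$.
For fixed $y>0$, we have $\mu(y\theta)\sim y\theta\log\{n/(1+\theta)\}\to\infty$.
Also $X_1/\mu(\theta)\to1$ in probability.
With probability tending to one, the second inequality of \eqref{test} therefore holds for all $\vt\notin[\theta/2,2\theta]$, and by Lemma \ref{two} the third holds for the remaining $\vt$.

Suppose that $s\to\infty$ and $\theta\to\infty$.
Then $s\lambda_3\asymp s\min(1,\rho^3)\to\infty$.
Apply Lemma \ref{profile} with $a=\sqrt{6/\alpha}$.
By (A), $|Z_*|\to\infty$ in probability, so the first inequality holds for all $\vt$ with probability tending to one.

Suppose that $\theta$ is bounded and $\theta\log s\to\infty$.
Then
\[ \sqrt s\,|H_3-g(H_2)|\to\infty \]
in probability.
This is clear in regime (B).
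In regime (C) it follows from \eqref{offcurve}, since $\sqrt s\,V^2\to\infty$ in probability.
As $\bar H_k-H_k=O_P(s^{-1/2})$, the same divergence holds for $\bar H_3-g(\bar H_2)$.
On the other hand, $|\hat f_k^\vt|\leq3$ implies $v_k(\vt)/\lambda_k(\vt)\leq9$.
If the first inequality fails for some $\vt$, then \eqref{prof} gives $\sqrt s\,|\bar H_3-g(\bar H_2)|\leq C/\sqrt\alpha$.
This event has probability tending to zero.

(2) For $n=2$ we have $\QQ_\theta=E[\PP_\eta]$, so the power cannot exceed the level.
Let $n\geq3$.
Suppose that $\theta\log(ns)$ is bounded.
Letting $\vt\to0$ shows that a test of level $\alpha$ rejects on $\mathcal T$ with probability at most $\alpha$, whereas $\QQ_\theta(\mathcal T)$ is bounded away from zero by \eqref{triv}.

Suppose that $s\rho^3$ is bounded.
If $s$ is bounded, so is $s\rho^2$, and Theorem \ref{thN} applies.
If $s\to\infty$, Proposition \ref{lan3} applies along a subsequence.
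In its notation, a test $\delta$ of level $\alpha$ has $E[\delta]\leq\alpha$ and power $E[\delta\Lambda]$.
By uniform integrability the power tends to zero if $\alpha$ does.

(3) The case $n=2$ was treated above.
For $n\geq3$, Proposition \ref{lan3} with $c=0$ gives $2d(\QQ_\theta,E[\PP_\eta])\leq E|\Lambda-1|\to0$.
\end{proof}

The best power on the upper boundary of \eqref{condU} is as follows.
Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha/2)$.

\begin{thm}\label{thUb}
Fix $\alpha\in(0,1)$.
Suppose that $s\to\infty$ and $sn(n-1)(n-2)/\theta^3\to c\in(0,\infty)$, and put
\[ \beta=2\Phi\left(-\frac{z_\alpha}{\sqrt{1+5c/3}}\right). \]
(1) There is a test of level $\alpha$, depending only on $(n,s,\alpha)$, whose power under $\QQ_\theta$ tends to $\beta$ along every such sequence.\\
(2) If $1\ll\omega\ll\sqrt\theta$, every sequence of tests $\delta$ of level $\alpha$ satisfies
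\[ \limsup\ \inf_{|\vt-\theta|\leq\omega\sqrt\theta}E_{\QQ_\vt}[\delta]\leq\beta. \]
\end{thm}

\begin{proof}
Here $\rho\asymp s^{-1/3}$ and $s\lambda_3\to c$.

(1) Put $a=s^{1/12}/\sqrt\alpha$, and let $q(\vt)$ be the least number with $\PP_\vt(|Z_3(\vt)|>q(\vt))\leq\alpha-a^{-2}$.
Reject when, for every $\vt$, either $|Z_2(\vt)|>a$ or $|Z_3(\vt)|>q(\vt)$.
By Chebyshev's inequality this test has level $\alpha$.

Consider Sample (iii).
By \eqref{mse}, $Z_2(\eta)=O_P(1)$, so the set $\{\vt:|Z_2(\vt)|\leq a\}$ contains $\eta$ with probability tending to one.
We have $a=o(\sqrt{s\lambda_2})$ and $a\sqrt{\lambda_3/\lambda_2}\to0$.
Uniformly on this set, Lemmas \ref{profile} and \ref{four} therefore give
\[ Z_3(\vt)=Z_3(\eta)+o_P(1),\qquad q(\vt)=z_\alpha+o_P(1). \]
The joint law of $p$ and Sample (iii) has density $\Lambda$ with respect to the law in Proposition \ref{lan3}.
Hence, in the limit, $Z_3(\eta)$ given $\zeta$ follows $\NN(\sqrt c\,\zeta,1)$.
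By (A), $Z_3(\eta)\Rightarrow\NN(0,1+5c/3)$, and the power tends to $\beta$.

(2) Fix $K,M>0$.
Let $h$ be uniform on $[-K,K]$, put $\vt=\theta+h\sqrt\theta$, draw $p\sim\PD(\vt)$, and then draw $(\Pi_i)\sim\PP_\eta$.
By Proposition \ref{lan3} at $\vt$ and dominated convergence, the power averaged over $h$ is
\[ E[\delta\Lambda]\leq E[\delta\min(\Lambda_0,M)]+\ve_M+o(1), \]
where $\ve_M$ does not depend on $K$ and tends to zero as $M\to\infty$.

The partitions depend on $(h,p)$ only through $\eta$.
Thus the last expectation is the mean of a function of $(\eta,\zeta)$ with values in $[0,M]$.
By Proposition \ref{A1}, $((\eta-\theta)/\sqrt\theta,\zeta)$ converges in total variation to $(h+\xi_1,\xi_2)$, where the normal vector $(\xi_1,\xi_2)$ is independent of $h$.
Given this vector, the law of $h+\xi_1$ is within $|\xi_1|/(2K)$ of the law of $h$.
At a cost of $CM/K+o(1)$, we may therefore replace $\zeta$ by an independent $\NN(0,5/3)$ variable.

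Integrating this variable out of $\Lambda_0$ gives $\gamma(Z_3(\eta))$, where $\gamma$ is the density ratio of $\NN(0,1+5c/3)$ to $\NN(0,1)$.
Put $t=\gamma(z_\alpha)$ and let $W\sim\NN(0,1)$.
Since $E[\delta]\leq\alpha$, $Z_3(\eta)\Rightarrow W$ and $\delta y\leq t\delta+(y-t)^+$,
\[ \limsup E[\delta\min\{\gamma(Z_3(\eta)),M\}]\leq t\alpha+E[(\gamma(W)-t)^+]=\beta. \]
Letting $K\to\infty$ and then $M\to\infty$ completes the proof.
\end{proof}

Finally, we return to the estimation of $\theta$.

\begin{cor}\label{corCI}
Suppose that $ns^{1/3}\ll\theta\ll ns^{1/2}$.
Let $\tilde\theta$ be any estimator such that $\tilde\theta-\vt=o_P(\sqrt\theta)$ under $\PP_\vt$, uniformly for $\theta/2\leq\vt\leq2\theta$.
The maximum likelihood estimator for Sample (i) has this property.
Then, under $\QQ_\theta$,
\[ \frac{\tilde\theta-\theta}{\sqrt{2\theta}}\Rightarrow\NN(0,1). \]
Every interval centered at $\tilde\theta$ with length $O_P(\mathcal I_1^{-1/2})$ has $\QQ_\theta$-coverage tending to zero, while every test of level $\alpha$ has power at most $\alpha+o(1)$.
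\end{cor}

\begin{proof}
Here $s\ell_n(\vt)\asymp s\rho^2\to\infty$ for $\vt\asymp\theta$, so $\mathcal I_1^{-1/2}=o(\sqrt\theta)$.
The maximum likelihood estimator equates the total number of components to its mean.
This mean has derivative $s\ell_n(\vt)$ and the variance is $s\vt\ell_n(\vt)$, so the stated property follows from Chebyshev's inequality.
Under $E[\PP_\eta]$ we have $\tilde\theta=\eta+o_P(\sqrt\theta)$.
The conclusions now follow from (A) and Theorem \ref{thU}(3).
\end{proof}

\begin{rem}
For fixed $n$ and large $s$, \cite{TM} locate the reversal of the Fisher information at $s\asymp\theta^2\log\theta$.
This lies inside the range of Corollary \ref{corCI}.
\end{rem}

\section{Concluding remarks}
Unlabelled partitions reveal a common Poisson--Dirichlet population exactly under \eqref{condK} when $\theta$ is known, and exactly under \eqref{condU} when it is unknown.
For $\theta\gg ns^{1/3}$, samples from one population cannot be told apart from samples from independent populations whose parameter is shifted by about $\sqrt{2\theta}$ times a standard normal variable.
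In that range, independence has to be justified by the sampling design or by matching labels across samples.
For unknown $\theta$, we have not determined the exact limiting power on the lower boundary of \eqref{condU}, nor on its upper boundary when $s$ is bounded.

\appendix
\section{Appendix: The asymptotic normality of the homozygosities}
Weak convergence of the normalized $H_k$ as $\theta\to\infty$ is known \citep{JKK02}.
We need convergence in total variation, and a joint limit with the $\hat H_k$ when $n\asymp\theta$.

Let $x_1>x_2>\cdots$ be a Poisson process with intensity $\theta e^{-x}dx/x$, and put $B_k=\sum_ix_i^k$.
Then $(x_i/B_1)\sim\PD(\theta)$ and $H_k=B_k/B_1^k$.
The vector $(B_k)$ is the value at time $\theta$ of a L\'evy process.
The variables $y_k=\{B_k-\theta(k-1)!\}/\sqrt\theta$ are centered, with $E[y_jy_k]=(j+k-1)!$.

\begin{prop}\label{A1}
As $\theta\to\infty$, $((\eta-\theta)/\sqrt\theta,\zeta)$ converges in total variation to a centered normal vector $(\xi_1,\xi_2)$ with variances $2$ and $5/3$.
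Moreover, $\phi_2\Rightarrow\NN(0,1)$.
\end{prop}

\begin{proof}
We use the multivariate form of Prokhorov's theorem \citep[see][]{BC}.
It states that normalized sums of iid vectors with finite nonsingular covariance converge to the normal law in total variation if their common law has a nonzero absolutely continuous component.
At time one, $(B_1,B_2,B_3)$ has such a component.
Indeed, with positive probability exactly three points exceed one, and their first three power sums have an almost everywhere nonzero Jacobian.
Hence $(y_1,y_2,y_3)$ converges in total variation.
The fractional part of $\theta$ contributes an independent $o_P(1)$ term, which does not affect this.

The map $(y_1,y_2,y_3)\mapsto(y_1,(\eta-\theta)/\sqrt\theta,\zeta)$ is injective.
Together with its first derivatives, it converges locally uniformly to the invertible linear map with values
\[ \Big(y_1,\ 2y_1-y_2,\ \frac{y_3-4y_2+2y_1}{\sqrt{12}}\Big). \]
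By the change of variables formula, convergence in total variation is preserved.
The last two coordinates have variances $2$ and $20/12$.
Finally, $\phi_2=-(\eta-\theta)/\sqrt{2\theta}+o_P(1)$.
\end{proof}

\begin{prop}\label{A2}
Suppose that $\theta\to\infty$ and $r\to r_0\in(0,1)$, and fix $K\geq2$.
Let $p\sim\PD(\theta)$ and, given $p$, let $\Pi\sim m_p$.
There are functions $u=(u_2,\ldots,u_K)$ of $p$ and $z=(z_2,\ldots,z_K)$ of $\Pi$ such that the pairs $(u_k,z_k)$ converge jointly to independent standard bivariate normal pairs with correlations $r_0^{k/2}$.
\end{prop}

\begin{proof}
Put $\rho_0=r_0/(1-r_0)$.
Attach to each $x_i$ an independent Poisson process $N_i(t)$ of rate $x_i$, and let $\hat B_k(t)=t^{-k}\sum_i[N_i(t)]_k$.
The first $n$ events of these processes generate $\Pi$.
The time $\tau$ of the $n$th event tends to $\rho_0$ in probability, and
\[ \hat H_k=\{1+O(1/n)\}\,\hat B_k(\tau)/\hat B_1(\tau)^k. \]
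By binomial thinning, $\hat B_k(t)$ is a martingale as $t$ decreases.
Its variance is $\theta$ times a continuous function of $t$.
Doob's inequality therefore gives $\hat B_k(\tau)-\hat B_k(\rho_0)=o_P(\sqrt\theta)$.

Let $\hat y_k=\{\hat B_k(\rho_0)-\theta(k-1)!\}/\sqrt\theta$.
By the central limit theorem, the $y_k$ and $\hat y_k$ are jointly asymptotically normal.
The delta method gives
\[ T_j:=\sqrt\theta\,\{\theta^{j-1}H_j-(j-1)!\}=y_j-j!\,y_1+o_P(1), \]
and likewise $\hat T_j=\hat y_j-j!\,\hat y_1+o_P(1)$, where $\hat T_j$ is formed from $\hat H_j$.

Define the Laguerre coefficients $a_{kj}$ by
\[ \sum_{k\geq1}w^k\sum_{j=1}^ka_{kj}x^j=e^{-xw/(1-w)}-1. \]
Integration against $e^{-x}dx$ shows that $\sum_ja_{kj}j!=0$ for $k\geq2$.
Put
\[ u_k=\sqrt k\sum_ja_{kj}T_j,\qquad z_k=\sqrt{kr_0^k}\sum_ja_{kj}\hat T_j. \]
Up to $o_P(1)$, we may replace $T_j$ and $\hat T_j$ here by $y_j$ and $\hat y_j$.

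It remains to compute covariances.
Write $a=w/(1-w)$ and $a'=w'/(1-w')$ for small $w,w'$.
Replacing $x^j$ by $[N]_j/\rho_0^j$ turns $e^{-ax}$ into $(1-a/\rho_0)^N$.
By Campbell's formula, the covariances of the sums $\sum_ja_{kj}\hat y_j$ have the generating function
\[ \int_0^\infty\left\{e^{-(a+a'-aa'/\rho_0)x}-e^{-ax}-e^{-a'x}+1\right\}\frac{e^{-x}}x\,dx=-\log\Big(1-\frac{ww'}{r_0}\Big). \]
If one or both sums are formed from the $y_j$ instead, the term $aa'/\rho_0$ is absent and the result is $-\log(1-ww')$.
Comparing coefficients shows that the limits for different $k$ are uncorrelated, and that the limit of $(u_k,z_k)$ has unit variances and covariance $r_0^{k/2}$.
\end{proof}

\end{document}
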